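\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}

\begin{document}
\title{\bf Optimal Stabilization of Parabolic Equations with Analytic Coefficients by Compound Poisson Noise on a Small Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much stabilizing power a multiplicative compound Poisson noise loses when it acts, pointwise, only on a given set of positive measure. For self-adjoint second order parabolic Dirichlet problems with analytic coefficients, and jump sizes with a logarithmic moment, nothing is lost, provided that the jumps may reverse the sign of the solution. The infimum of the top Lyapunov exponent over all spatial profiles is given by an explicit formula which does not involve the set, and no predictable feedback through the same noise does better. Applications to general rate functions and to local stabilization of semilinear equations are given. An example shows that the formula fails for $C^\infty$ coefficients.
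\end{abstract}

\section{Introduction}

Stabilization of partial differential equations (PDEs) by noise is best understood when the noise acts on the whole domain. Kwieci\'nska in \cite{k99} stabilizes heat equations by a scalar Wiener noise, and Caraballo et al.\ \cite{clm01} treat nonlinear equations. Applebaum and Siakalli \cite{as10} use L\'evy noise in finite dimension, and Bao and Yuan \cite{by12} carry this over to PDEs. They compute the Lyapunov exponents of the heat equation under a L\'evy noise of finite activity, and give criteria for decay with a general rate function. In their stabilization results each jump multiplies the whole solution by one positive number.

Stabilization from a small subdomain is usually achieved by nonlocal feedback. Barbu \cite{b11} stabilizes the linearized Navier--Stokes equation by a Wiener noise controller supported in an arbitrary open set. Phung et al.\ \cite{pwx17} obtain any decay rate for heat equations by impulses at deterministic times, and Xiang \cite{x20} by a stationary feedback. Hern\'andez-Santamar\'ia et al.\ \cite{hlp26,hp26} obtain any rate for stochastic heat equations by a feedback in the drift. In these works the input at a point is computed from integrals of the state. The stabilization result of \cite{b13}, on the other hand, needs a geometric condition on the uncontrolled region.

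In this paper we keep the pointwise form of the noise in \cite{by12}, confine it to a set $D$, and drop the requirement that the multipliers be positive. That is, on a bounded domain $\cO$ we consider
\begin{equation}\label{intro}
dX(t)=AX(t)dt+\int_\Y\gamma(y)\chi(x)X(t^-)N(dt,dy),\qquad \chi=0\mbox{ outside }D.
\end{equation}
Here $A$ is a self-adjoint second order elliptic operator with Dirichlet conditions and top eigenvalue $-\lambda_1$. The Poisson random measure $N$ has a finite characteristic measure $\nu$, and $\ln(1+|\gamma|)$ is $\nu$-integrable. The noise is given, and only the deterministic, time-independent profile $\chi$ may be chosen. How small can the top Lyapunov exponent $\Lambda(\gamma\chi)$ of Eq.\ \eqref{intro} be made? We shall prove that, if the coefficients of $A$ are analytic inside $\cO$, then for every measurable $D\subset\cO$ of positive measure
\begin{equation}\label{formula}
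\inf_{\chi\in L^\infty(D)}\Lambda(\gamma\chi)=-\lambda_1+\inf_{c\in\R}\int_\Y\ln|1+c\gamma(y)|\,\nu(dy).
\end{equation}
The right-hand side cannot be improved by any predictable feedback through the same noise, even one which observes and acts on all of $\cO$. In particular, a symmetric noise with jumps $\pm1$, of any intensity and acting on any set of positive measure, stabilizes the heat equation at any rate for a suitable profile.

The last term of \eqref{formula} is, up to sign and normalization, the Shannon control capacity which Ranade and Sahai \cite{rs19} introduce for scalar systems in discrete time. Our lower bound is a pathwise version of their converse. The main contribution here is the upper bound. To our knowledge neither \eqref{formula} nor stabilization at any rate by pointwise noise on a small set has been obtained before.

We build $\chi$ so that, between two heat flows, it acts like a constant. The tools come from control theory: the elliptic extension of Lebeau and Robbiano \cite{lr95}, propagation of smallness from measurable sets \cite{v99,aewz14}, and the duality between unique continuation and the cost of approximation \cite{r95}. We apply them to products of two solutions. The difficulty is that Poisson times come arbitrarily close together. Two jumps at distance $s$ may amplify the error by $e^{b/s}$, and $1/s$ is not integrable. We overcome this by using only a small radius of analyticity $\eta$. Then $b=O(\eta^2)$, while the divergent integral is cut off at the value $O(1/\eta)$, so the total loss is $O(\eta)$.

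The paper is arranged as follows. Section 2 starts from the example of a constant profile and derives a lower bound valid for all feedbacks. Section 3 proves the approximation theorem for jump coefficients. In Section 4 we establish \eqref{formula}. There we also obtain decay with any rate function outside a set of times of finite measure, stabilize steady states of analytic semilinear equations locally, and show that \eqref{formula} is false for some $C^\infty$ coefficients.

\section{An Example: Constant Profiles and Their Optimality}

Let $\cO\subset\R^n$ be a bounded connected open set; no regularity of $\partial\cO$ is needed. Let $H:=L^2(\cO;\R)$ with inner product $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|$ for the norm of $H$ and for the operator norm on $H$. A bounded function is identified with the operator of multiplication by it, and $L^\infty(D)$ denotes the bounded functions on $\cO$ vanishing outside $D$. Let
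\[
A:=\operatorname{div}(a(x)\nabla)+\alpha(x)
\]
with form domain $H^1_0(\cO)$, where $a$ is a bounded, symmetric, uniformly elliptic matrix and $\alpha$ is bounded. Choose an orthonormal basis with $-Ae_j=\lambda_je_j$ and $\lambda_1\le\lambda_2\le\cdots$. The unstable case is $\lambda_1<0$. The operators
\[
S(t):=e^{t(A+\lambda_1)}
\]
are self-adjoint, have norm one, and are compact for $t>0$.

Let $N$ be an $\{\mathcal F_t\}$-Poisson random measure on $\R_+\times\Y$ with characteristic measure $\nu$, where $r:=\nu(\Y)\in(0,\infty)$. Denote its atoms by $(T_k,y_k)$, with $T_0:=0<T_1<T_2<\cdots$. The gaps $\tau_k:=T_k-T_{k-1}$ are exponential with rate $r$, the marks $y_k$ have law $\nu/r$, and all are independent. For measurable $h:\Y\to L^\infty(\cO)$ consider
\begin{equation}\label{eq}
dX(t)=AX(t)dt+\int_\Y h(y)X(t^-)N(dt,dy),\qquad X(0)=u^0\in H.
\end{equation}
With $M_k:=1+h(y_k)$, its mild solution is $X(t)=\Phi(t)u^0$, where
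\begin{equation}\label{flow}
\Phi(t)=e^{-\lambda_1t}S(t-T_k)M_kS(\tau_k)\cdots M_1S(\tau_1),\qquad T_k\le t<T_{k+1}.
\end{equation}

\begin{definition}
The top Lyapunov exponent of Eq.\ \eqref{eq} is
\[
\Lambda(h):=\limsup_{t\to\infty}\frac1t\ln\|\Phi(t)\|.
\]
\end{definition}

Our main case is $h(y)=\gamma(y)\chi$, where $\chi\in L^\infty(\cO)$ and $\gamma:\Y\to\R$ satisfies
\begin{equation}\label{log}
\int_\Y\ln(1+|\gamma(y)|)\,\nu(dy)<\infty.
\end{equation}
By Kingman's subadditive ergodic theorem, $\Lambda(\gamma\chi)$ is then almost surely a constant in $[-\infty,\infty)$. We put $\gamma_k:=\gamma(y_k)$.

If $\chi\equiv c$ is constant, then $\Phi(t)=e^{tA}\prod_{T_k\le t}(1+c\gamma_k)$. The law of large numbers gives
\[
\Lambda(c\gamma)=-\lambda_1+\Psi(c),\qquad \Psi(c):=\int_\Y\ln|1+c\gamma(y)|\,\nu(dy),
\]
as in \cite[Theorem 2.2]{by12}.

\begin{definition}
Following \cite{rs19}, we call $\cC:=-\inf_{c\in\R}\Psi(c)\in[0,\infty]$ the capacity of the noise.
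\end{definition}

The next theorem says that constant profiles cannot be beaten.

\begin{theorem}\label{lower}
Assume \eqref{log}. Let $u(t)$ be any predictable $H$-valued process, and let $X$ be the mild solution of
\[
dX(t)=AX(t)dt+\int_\Y\gamma(y)u(t)N(dt,dy),\qquad X(0)=u^0\in H.
\]
If $\langle u^0,e_j\rangle\ne0$, then
\[
\limsup_{t\to\infty}\frac1t\ln\|X(t)\|\ge-\lambda_j-\cC\quad\mbox{a.s.}
\]
In particular, $\Lambda(\gamma\chi)\ge-\lambda_1-\cC$ for every $\chi\in L^\infty(\cO)$.
\end{theorem}

\begin{proof}
We may assume that $\kappa:=\cC/r<\infty$ and $\nu(\gamma\neq0)>0$. Set
\[
z_k:=e^{\lambda_jT_k}\langle X(T_k),e_j\rangle/\langle u^0,e_j\rangle,\qquad \mathcal G_k:=\mathcal F_{T_k-}.
\]
Then $z_0=1$ and $z_k=z_{k-1}+v_k\gamma_k$, where $z_{k-1}$ and $v_k$ are $\mathcal G_k$-measurable and $\gamma_k$ is independent of $\mathcal G_k$. Since $T_k/k\to1/r$, it suffices to show that the event
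\[
E:=\Big\{\limsup_{k\to\infty}k^{-1}\ln|z_k|<-\kappa\Big\}
\]
has probability zero.

Suppose first that $|v_k|\le L$ for all $k$, with a constant $L$. If $z_{k-1}\neq0$, the conditional mean of $\ln|z_k/z_{k-1}|$ given $\mathcal G_k$ is $\Psi(v_k/z_{k-1})/r\ge-\kappa$. By induction $z_k\ne0$ a.s. Moreover $|z_k|\le\prod_{i\le k}(1+L|\gamma_i|)$, so that
\[
Z_k:=\sum_{i\le k}\ln(1+L|\gamma_i|)-\ln|z_k|\ge0,\qquad \E[Z_k\,|\,\mathcal G_k]\le Z_{k-1}+b+\kappa,
\]
where $b:=\E\ln(1+L|\gamma_1|)$. The conditional Fatou lemma yields
\[
\E\big[\liminf_{k\to\infty}Z_k/k\,\big|\,\mathcal G_l\big]\le b+\kappa\quad\mbox{for every }l.
\]
Letting $l\to\infty$, L\'evy's upward theorem gives $\liminf_kZ_k/k\le b+\kappa$ a.s. By the law of large numbers this means $\mathbb P(E)=0$.

In general, on $E$ we have $z_k\to0$ and hence $v_k\gamma_k\to0$. Choose $d>0$ with $\mathbb P(|\gamma_1|>d)>0$. By the conditional Borel--Cantelli lemma, almost surely on the event that $|v_k|>1$ infinitely often, we also have $|v_k\gamma_k|>d$ infinitely often. Thus $\sup_k|v_k|<\infty$ a.s.\ on $E$. The first part, applied to $v_k1_{\{|v_k|\le L\}}$, shows that $E\cap\{\sup_k|v_k|\le L\}$ is a null set for every $L$.
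\end{proof}

\begin{remark}\label{sign}
Suppose that $h\ge-1$ and that all $h(y)$ vanish on a nonempty open set $G\subset\cO$. Let $\lambda_1(G)$ and $\phi\ge0$ be the first Dirichlet eigenvalue and eigenfunction of $-A$ on $G$. The maximum principle, applied between consecutive jumps, gives $\Phi(t)\phi\ge e^{-\lambda_1(G)t}\phi$. Hence an exponent below $-\lambda_1(G)$ can only come from jumps which reverse the sign of the solution somewhere.
\end{remark}

\section{An Approximation Theorem for Jump Coefficients}

From now on, except in Theorem \ref{smooth}, we use the following hypothesis.

\medskip
\noindent(A) The coefficients $a$ and $\alpha$ are real analytic in $\cO$, and $D\subset\cO$ is measurable with Lebesgue measure $|D|>0$.
\medskip

For $\mu\in L^\infty(\cO)$ define
\[
q_\mu(s):=\|S(s)\mu S(s)\|,\qquad [\mu]:=\int_0^1\ln(1+q_\mu(s))\,ds.
\]
The function $q_\mu$ is non-increasing, $q_\mu(0)=\|\mu\|_\infty$, and $[\mu+\mu']\le[\mu]+[\mu']$. The first lemma explains why $[\,\cdot\,]$ is the right measure of error for jumps at Poisson times.

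\begin{lemma}\label{product}
Let $\sigma_i:=\frac12\min\{\tau_i,\tau_{i+1}\}$. For $k\ge1$ and $T_k\le t<T_{k+1}$,
\begin{equation}\label{prod}
\|\Phi(t)\|\le e^{-\lambda_1t}\,q_{M_k}\big(\min\{t-T_k,\tau_k/2\}\big)\prod_{i<k}q_{M_i}(\sigma_i).
\end{equation}
Moreover, $\E\ln(1+q_\mu(\sigma_i))\le(4r+1)[\mu]$ for every $\mu\in L^\infty(\cO)$.
\end{lemma}

\begin{proof}
Put $B_i:=S(\tau_{i+1}/2)M_iS(\tau_i/2)$, so that $\|B_i\|\le q_{M_i}(\sigma_i)$. By \eqref{flow},
\[
\Phi(t)=e^{-\lambda_1t}S(t-T_k)M_kS(\tau_k/2)\,B_{k-1}\cdots B_1\,S(\tau_1/2),
\]
which gives \eqref{prod}. The density of $\sigma_i$ is at most $4r$, and $\ln(1+q_\mu(s))\le[\mu]$ for $s\ge1$. This gives the second claim.
\end{proof}

For compact $K\subset\cO$, $\eta>0$ and $F\in C^\infty(\cO)$, let
\[
|F|_{K,\eta}:=\sup_{x\in K}\ \sup_{\beta\in\mathbb N_0^n}\frac{\eta^{|\beta|}|\partial^\beta F(x)|}{|\beta|!}.
\]
We shall need two known estimates. Part (i) below is the classical interior analyticity estimate \cite[Chapter 5]{m66}; its uniformity in the radius follows by dilation. Part (ii) is due to Vessella \cite{v99}, and is a special case of the statement in \cite[Theorem 4]{aewz14}.

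\begin{lemma}\label{known}
(i) Let $P$ be a second order elliptic operator with real analytic coefficients in an open set $G\subset\R^m$, and let $K\subset G$ be compact. There are $C_1,d_0>0$ such that every solution of $PU=0$ in $G$ satisfies
\[
|\partial^\beta U(x)|\le C_1^{|\beta|+1}|\beta|!\,d^{-|\beta|-m/2}\|U\|_{L^2(B(x,d))}
\]
for all $\beta$, all $x\in K$ and $0<d\le d_0$.

(ii) There are $C_2>0$ and $\vartheta\in(0,1)$, depending only on $n$, with the following property. If $B(x,2\eta)\subset K$, $|F|_{K,\eta}\le1$, and $E\subset B(x,\eta)$ is measurable with $|E|=2^{-n}|B(x,\eta)|$, then
\[
\sup_{B(x,\eta)}|F|\le C_2\Big(\frac1{|E|}\int_E|F|\Big)^{\vartheta}.
\]
\end{lemma}

Below, $C_\eta$ denotes constants which may depend on $\eta$ and may change from line to line. It is essential that $C_0$ and $C_3$ in the next two lemmas do not depend on $\eta$.

\begin{lemma}\label{analytic}
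Assume (A), and let $K\subset\cO$ be compact. For $s>0$ and $f\in H$ the function $S(s)f$ is analytic in $\cO$. There is $C_0>0$ such that, for all sufficiently small $\eta$,
\[
|S(s)f\cdot S(s)g|_{K,\eta}\le C_\eta\,e^{C_0\eta^2/s}\|f\|\,\|g\|,\qquad s>0,\quad f,g\in H.
\]
\end{lemma}

\begin{proof}
Let $\kappa_j:=\sqrt{\lambda_j-\lambda_1}$. For $l=0,1,\dots$, let $H_l$ be the span of the $e_j$ with $l\le\kappa_j<l+1$. For $v\in H_l$ the function
\[
U(x,t):=\sum_j\langle v,e_j\rangle\cosh(\kappa_jt)e_j(x)
\]
solves the elliptic equation $(\partial_t^2+A+\lambda_1)U=0$ in $\cO\times\R$, and $U(\cdot,0)=v$. By orthogonality its $L^2$ norm on $\cO\times(-d,d)$ is at most $\sqrt{2d}\,e^{(l+1)d}\|v\|$. Lemma \ref{known}(i), applied on $K\times\{0\}$ with $d:=2C_1\eta$, gives
\[
|v|_{K,2\eta}\le C_\eta e^{ld}\|v\|.
\]
The component of $S(s)f$ in $H_l$ has norm at most $e^{-sl^2}\|f\|$, and $ld-sl^2\le d^2/s-ld$. Summing over $l$,
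\[
|S(s)f|_{K,2\eta}\le C_\eta e^{d^2/s}\|f\|.
\]
As $K$ is arbitrary, $S(s)f$ is analytic. Finally, for $|\beta|=k$ the Leibniz rule gives, on $K$,
\[
|\partial^\beta(FG)|\le(k+1)\,k!\,(2\eta)^{-k}|F|_{K,2\eta}|G|_{K,2\eta}.
\]
Hence $|FG|_{K,\eta}\le|F|_{K,2\eta}|G|_{K,2\eta}$, and the claim holds with $C_0=8C_1^2$.
\end{proof}

\begin{lemma}\label{chain}
Let $|D|>0$, and let $K_0\subset\cO$ be compact. There are a compact set $K\subset\cO$ and $C_3>0$ such that, for all sufficiently small $\eta$, there is $\theta\in(0,1)$ with $\ln(1/\theta)\le C_3/\eta$ and
\begin{equation}\label{interp}
\sup_{K_0}|F|\le C_\eta\Big(\delta\,|F|_{K,\eta}+\delta^{-1/\theta}\int_{D\cap K}|F|\Big)
\end{equation}
for all $\delta\in(0,1]$ and $F\in C^\infty(\cO)$.
\end{lemma}

\begin{proof}
Let $x_0\in\cO$ be a density point of $D$. Cover $K_0$ by finitely many closed balls in $\cO$, and join their centres to $x_0$ by polygonal lines in $\cO$. We obtain a compact set $K_1\subset\cO$ and a number $\ell$ such that each point of $K_0$ is joined to $x_0$ by a path in $K_1$ of length at most $\ell$. Let $K\subset\cO$ be a compact neighbourhood of $K_1$. Take $\eta$ so small that $K$ contains the $2\eta$-neighbourhood of $K_1$ and $|D\cap B(x_0,\eta)|\ge2^{-n}|B(x_0,\eta)|$.

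By homogeneity we may assume $|F|_{K,\eta}=1$. Lemma \ref{known}(ii), with $E\subset D$, gives
\[
\sup_{B(x_0,\eta)}|F|\le C_\eta\Big(\int_{D\cap K}|F|\Big)^\vartheta.
\]
Let $J:=\lceil2\ell/\eta\rceil$. Any $x\in K_0$ is the end of a chain $x_0,x_1,\dots,x_J=x$ in $K_1$ with $|x_{i+1}-x_i|\le\eta/2$. Lemma \ref{known}(ii), with $E=B(x_{i+1},\eta/2)\subset B(x_i,\eta)$, gives
\[
\sup_{B(x_{i+1},\eta)}|F|\le C_2\Big(\sup_{B(x_i,\eta)}|F|\Big)^\vartheta.
\]
Hence $\sup_{K_0}|F|\le C_\eta(\int_{D\cap K}|F|)^\theta$ with $\theta:=\vartheta^{J+1}$. It remains to use $t^\theta\le\delta+\delta^{-1/\theta}t$ for $t\ge0$.
\end{proof}

We come to the main result of this section.

\begin{theorem}\label{dense}
Assume (A). For every $\mu\in L^\infty(\cO)$ and $\varepsilon>0$ there is $\chi\in L^\infty(D)$ with
\[
[\mu-\chi]<\varepsilon.
\]
If $D$ is open, $\chi$ can be chosen in $C_c^\infty(D)$.
\end{theorem}

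\begin{proof}
If $\mu_k\to0$ boundedly and almost everywhere, then $\mu_k\to0$ strongly as operators. Since $S(s)$ is compact, $q_{\mu_k}(s)\to0$ for $s>0$, and so $[\mu_k]\to0$ by dominated convergence. This reduces the last assertion to the first. It also allows us to assume that $\mu$ vanishes outside a compact set $K_0\subset\cO$.

Take $K$ and $C_3$ from Lemma \ref{chain}, and then $C_0$ from Lemma \ref{analytic}. Fix a small $\eta$, with its exponent $\theta$, and let
\[
\mathcal E:=\{F\in C^\infty(\cO):|F|_{K,\eta}<\infty\}.
\]
Let $k\ge1$. By \eqref{interp} with $\delta=e^{-k}$, the functional $(F,F|_{D\cap K})\mapsto\int\mu F$, defined on a subspace of $\mathcal E\times L^1(D\cap K)$, is dominated by the seminorm
\[
(F,G)\mapsto C_\eta\big(e^{-k}|F|_{K,\eta}+e^{k/\theta}\|G\|_{L^1(D\cap K)}\big).
\]
Here $C_\eta$ depends on $\mu$ but not on $k$. Extend the functional to the whole product by the Hahn--Banach theorem. On the second factor the extension is represented by some $\chi_k\in L^\infty(D\cap K)$. Thus
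\[
\|\chi_k\|_\infty\le C_\eta e^{k/\theta},\qquad \Big|\int(\mu-\chi_k)F\Big|\le C_\eta e^{-k}|F|_{K,\eta}\quad\mbox{for }F\in\mathcal E.
\]
For $F=S(s)f\cdot S(s)g$ the last integral equals $\langle S(s)(\mu-\chi_k)S(s)f,g\rangle$. With $b:=C_0\eta^2$, Lemma \ref{analytic} and the bound on $\|\chi_k\|_\infty$ therefore give
\[
q_{\mu-\chi_k}(s)\le C_\eta\min\{e^{b/s-k},\ e^{k/\theta}\}.
\]

For $k>2b$, split $(0,1)$ at $s_1:=b\theta/k$ and $s_2:=2b/k$. Use the second bound on $(0,s_1)$ and the first bound elsewhere. This yields
\begin{align*}
[\mu-\chi_k]&\le s_2\ln(1+C_\eta)+s_1\frac k\theta+\int_{s_1}^{s_2}\frac bs\,ds+C_\eta e^{-k/2}\\
&=\frac{2b}{k}\ln(1+C_\eta)+b+b\ln\frac2\theta+C_\eta e^{-k/2}.
\end{align*}
Consequently
\[
\limsup_{k\to\infty}\,[\mu-\chi_k]\le C_0\eta^2\Big(1+\ln2+\frac{C_3}\eta\Big).
\]
The right-hand side tends to zero with $\eta$. Choose first $\eta$ small and then $k$ large.
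\end{proof}

\section{Stabilization of PDEs by Localized Jump Noise}

We can now answer the question raised in the introduction.

\begin{theorem}\label{main}
Assume (A) and \eqref{log}. Then
\[
\inf_{\chi\in L^\infty(D)}\Lambda(\gamma\chi)=-\lambda_1-\cC.
\]
In particular, there is a profile $\chi\in L^\infty(D)$ with $\Lambda(\gamma\chi)<0$ if and only if $\lambda_1+\cC>0$. If $D$ is open, the same holds with $C_c^\infty(D)$ in place of $L^\infty(D)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{lower}. Let $R<\lambda_1+\cC$, and choose $c$ with $\Psi(c)<\lambda_1-R$. By \eqref{log} and monotone convergence there are $\delta,\varepsilon>0$ such that
\[
\int_\Y\ln\big(|1+c\gamma(y)|+\delta|\gamma(y)|\big)\nu(dy)+r(4r+1)\varepsilon<\lambda_1-R.
\]
Apply Theorem \ref{dense} to the constant function $c/\delta$. After multiplying by $\delta$, we obtain $\chi\in L^\infty(D)$, in $C_c^\infty(D)$ if $D$ is open, such that $\mu:=(\chi-c)/\delta$ satisfies $[\mu]<\varepsilon$.

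Since $M_i=1+c\gamma_i+\delta\gamma_i\mu$, we have $q_{M_i}(\sigma_i)\le e^{\xi_i}$, where
\[
\xi_i:=\ln\big(|1+c\gamma_i|+\delta|\gamma_i|\big)+\ln\big(1+q_\mu(\sigma_i)\big).
\]
The $\xi_i$ are identically distributed, bounded below and integrable. By Lemma \ref{product},
\begin{equation}\label{mean}
-\lambda_1+r\,\E\xi_1<-R.
\end{equation}
The $\xi_i$ with even indices are independent, and so are those with odd indices. Hence
\begin{equation}\label{lln}
\frac1t\sum_{T_i\le t}\xi_i\to r\,\E\xi_1\quad\mbox{a.s.}
\end{equation}
By integrability, $|\xi_k|+\ln(1+\|M_k\|_\infty)=o(k)$ a.s. Now \eqref{prod}, \eqref{mean} and \eqref{lln} give $\Lambda(\gamma\chi)<-R$.
\end{proof}

\begin{example}
Let $A=\triangle+\alpha$ with an arbitrary constant $\alpha$, as in \cite[Section 2]{by12}. Let $\gamma_k=\pm1$ with equal probabilities, and let $r>0$ be arbitrary. Then $\Psi(1)=-\infty$, so $\cC=\infty$. For every $R>0$ and every $D$ with $|D|>0$, some $\chi\in L^\infty(D)$ gives
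\[
\limsup_{t\to\infty}\frac1t\ln\|X(t)\|\le-R\quad\mbox{for all }u^0\in H,\mbox{ a.s.}
\]
By symmetry, $N$ may be replaced in the equation by its compensated version. Moreover $\E X(t)=e^{tA}u^0$, so the noise contains no damping in the mean.
\end{example}

\begin{example}
If $\gamma_k$ is uniform on $[-1,1]$, then $\Psi$ is even and decreases on $[0,1]$. For $c>1$,
\[
\frac{\Psi(c)}r=\frac12\ln(c^2-1)+\frac1c\operatorname{artanh}\frac1c-1.
\]
The minimum is at the positive root $c_*$ of $c\tanh c=1$. Under (A), the equation can therefore be exponentially stabilized from $D$ if and only if
\[
-\lambda_1<\cC=-\frac r2\ln(c_*^2-1)\approx0.411\,r.
\]
If $\gamma_k$ is standard Cauchy, then $\Psi(c)=\frac r2\ln(1+c^2)$ and $\cC=0$. No profile lowers the top exponent in this case.
\end{example}

\begin{remark}
The equations of \cite[Section 2]{by12} also contain a term $bX(t)dW(t)$, with a constant $b$ and an independent Wiener process $W$. This term multiplies $\Phi(t)$ by $e^{bW(t)-b^2t/2}$, so the infimum becomes $-\lambda_1-b^2/2-\cC$. Our proof does not give the profile explicitly, and it does not cover noise of infinite activity.
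\end{remark}

Next we turn to general rate functions. If the profile may depend on the mark, a single time-homogeneous noise achieves any rate, apart from short transients after the jumps.

\begin{theorem}\label{rate}
Assume (A). Let $r>0$, and let $\rho:\R_+\to[1,\infty)$ be non-decreasing. There are a symmetric measure $\nu$ of mass $r$ on $\Y=\mathbb Z\setminus\{0\}$ and an odd map $h:\Y\to L^\infty(D)$ such that, almost surely,
\[
\|\Phi(t)\|\le\frac1{\rho(t)}\quad\mbox{for all sufficiently large }t\notin\bigcup_{k\ge1}[T_k,T_k+k^{-2}).
\]
If $|\cO\setminus D|>0$, no solution with $u^0\ne0$ reaches zero.
\end{theorem}

\begin{proof}
For $j\ge1$ let $\nu(\{j\})=\nu(\{-j\}):=r2^{-j-1}$ and $\varepsilon_j:=e^{-100^j}/\rho(5^j)$. By Theorem \ref{dense} choose $\chi_j\in L^\infty(D)$ with $[(1-\chi_j)/\varepsilon_j]\le1$, and put $h(\pm j):=\mp\chi_j$. For $0<s\le1$ we have $s\ln(1+q_\mu(s))\le[\mu]$. Therefore
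\[
q_{1-\chi_j}(s)\le\varepsilon_je^{1/s},\qquad q_{1+\chi_j}(s)\le2+e^{1/s}\le e^{2/s}.
\]
By the Borel--Cantelli lemma, two facts hold almost surely. First, there is a random $c\in(0,1]$ with $\sigma_i\ge ci^{-2}$ for all $i$. Second, for all large $j$ the mark $j$ occurs among the $y_i$ with $i<4^j$.

Let $T_k+k^{-2}\le t<T_{k+1}$ and $4^j\le k<4^{j+1}$, with $k$ large. Then $t\le5^j$, and all arguments of the functions $q$ in \eqref{prod} are at least $ck^{-2}$. Hence
\[
\ln\big(\rho(t)\|\Phi(t)\|\big)\le\ln\rho(5^j)+|\lambda_1|t+\frac{2k^3}c+\ln\varepsilon_j\le|\lambda_1|5^j+\frac{2\cdot64^{j+1}}c-100^j,
\]
which is negative for large $j$.

Finally, if $f\ne0$ and $s>0$, then $S(s)f$ is a nonzero analytic function, so it is nonzero almost everywhere. Since $M_k=1$ on $\cO\setminus D$, the last assertion follows from \eqref{flow}.
\end{proof}

We further consider semilinear equations. Let $f:\R\to\R$ be real analytic, and let $\bar u\in H^1_0(\cO)\cap L^\infty(\cO)$ solve $\triangle\bar u+f(\bar u)=0$. Consider, with Dirichlet conditions,
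\begin{equation}\label{semi}
dX(t)=\big(\triangle X(t)+f(X(t))\big)dt+\int_\Y\gamma(y)\chi\,\big(X(t^-)-\bar u\big)N(dt,dy).
\end{equation}
For bounded initial data its mild solution is constructed from jump to jump, and it exists as long as it stays bounded.

\begin{theorem}\label{nonlinear}
Assume \eqref{log} and $|D|>0$. Let $-\lambda_1$ be the top eigenvalue of $A:=\triangle+f'(\bar u)$, and let $0<R<\lambda_1+\cC$. There are $\chi\in L^\infty(D)$ and random variables $\delta_0,\Gamma\in(0,\infty)$ such that, almost surely, every solution of Eq.\ \eqref{semi} with $\|X(0)-\bar u\|_\infty\le\delta_0$ is global and satisfies
\[
\|X(t)-\bar u\|_\infty\le2\Gamma e^{-Rt}\|X(0)-\bar u\|_\infty,\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
The function $\bar u$ is analytic in $\cO$ \cite[Chapter 5]{m66}, so (A) holds. Choose $R'$ with $R<R'<\min\{2R,\lambda_1+\cC\}$. Take $\chi$ and $\xi_i$ from the proof of Theorem \ref{main}, with $R'$ in place of $R$. Let $\Phi(t,s)$ be the solution operator of the linear equation from time $s$ to time $t$. If the jumps in $(s,t]$ are $T_j,\dots,T_k$ with $j<k$, then
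\[
\Phi(t,s)=e^{-\lambda_1(t-s)}S(t-T_k)M_kS(\tfrac{\tau_k}2)\,B_{k-1}\cdots B_{j+1}\,S(\tfrac{\tau_{j+1}}2)M_jS(T_j-s).
\]
Comparison with the heat kernel of $\R^n$ gives
\[
\|S(u)\|_{L^\infty\to L^\infty}\le e^{Cu},\qquad\|S(u)\|_{L^2\to L^\infty}\le Cu^{-n/4}e^{Cu}.
\]
Put $\zeta_i:=1+\tau_i+|\ln\tau_i|+\ln(1+|\gamma_i|)+|\xi_i|$. For $T_k\le t<T_{k+1}$ it follows that
\[
\ln\|\Phi(t,s)\|_{L^\infty\to L^\infty}\le-\lambda_1(t-s)+\sum_{s<T_i\le t}\xi_i+C\max_{i\le k+1}\zeta_i.
\]
If $(s,t]$ contains at most one jump, the same inequality follows from the $L^\infty$ bound for $S$ alone. The $\zeta_i$ are identically distributed and integrable, so the maximum is $o(t)$ a.s. By \eqref{mean} and \eqref{lln}, the right-hand side is at most $-R'(t-s)+o(t)$, uniformly in $s\le t$. Hence there is a finite random $\Gamma\geq1$ with
\[
\|\Phi(t,s)\|_{L^\infty\to L^\infty}\le\Gamma e^{-Rt+R's},\qquad0\le s\le t.
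\]

Let $Z:=X-\bar u$ and $z:=\|Z(0)\|_\infty$; we may assume $z>0$. The remainder $Q(Z):=f(\bar u+Z)-f(\bar u)-f'(\bar u)Z$ satisfies $\|Q(Z)\|_\infty\le C\|Z\|_\infty^2$ when $\|Z\|_\infty\le1$. By variation of constants,
\[
e^{Rt}\|Z(t)\|_\infty\le m(t):=\Gamma z+\Gamma\int_0^te^{R's}\|Q(Z(s))\|_\infty\,ds.
\]
The function $m$ is continuous and non-decreasing. As long as $m(t)\le2\Gamma z\le1$, we have
\[
m(t)\le\Gamma z+\frac{4C\Gamma^3z^2}{2R-R'}.
\]
This is less than $2\Gamma z$ if $z\le\delta_0$, for a suitable $\delta_0$ depending on $\Gamma$. So $m$ never reaches $2\Gamma z$, and the assertion follows.
\end{proof}

Finally we show that analyticity cannot be replaced by smoothness in Theorem \ref{main}, even when $D$ is a third of the domain. We use the following fact. Let $0<\lambda_1<\lambda_2<\cdots$ and $\sum_l1/\lambda_l<\infty$. Then there is $C>0$ such that
\begin{equation}\label{remez}
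\max_{l\le3}|b_l|\le C\sup_{s\in E}\Big|\sum_{l\geq1}b_le^{-\lambda_ls}\Big|
\end{equation}
whenever $\sum_l|b_l|<\infty$ and $E\subset[0,1]$ has measure at least $1/2$. Indeed, in the variable $x=e^{-s}$, the Remez-type inequality of Borwein and Erd\'elyi \cite{be97} bounds the supremum of the sum over $x\in[0,1/e]$ by a constant times its supremum over $E$, uniformly in such $E$. By the M\"untz distance formula, each $x^{\lambda_l}$ has positive distance in $L^2(0,1/e)$ from the span of the other powers. This proves \eqref{remez} for finite sums, and uniform convergence gives the general case.

\begin{theorem}\label{smooth}
Let $\cO=(0,3\pi/2)$ and $D=(0,\pi/2)$. There are $a,\alpha\in C^\infty(\overline\cO)$ with $1\le a\le4$, and a noise with $r=1$ and bounded $\gamma$, such that $\lambda_1+\cC\ge1$ but
\[
\Lambda(\gamma\chi)\ge1\quad\mbox{for every }\chi\in L^\infty(D).
\]
\end{theorem}

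\begin{proof}
\emph{Step 1: the operator.} Let $a_0=1$ on $D$ and $a_0=4$ elsewhere, and let $\alpha=0$ for the moment. Matching values and fluxes at $\pi/2$ shows that the eigenvalues are $\lambda_j=j^2$, with eigenfunctions
\[
\phi_j(x)=\begin{cases}\sin jx,&x\le\pi/2,\\ d_j\sin\big(\tfrac j2(\tfrac{3\pi}2-x)\big),&x>\pi/2,\end{cases}
\qquad d_j=\begin{cases}1,&j\mbox{ odd},\\-1/2,&j\mbox{ even}.\end{cases}
\]
In particular $\|\phi_1\|^2=3\pi/4$ and $\|\phi_2\|^2=3\pi/8$.

We now smooth $a_0$ while keeping the first three eigenvalues. The functions $\phi_1^2,\phi_2^2,\phi_3^2$ are linearly independent on $(\pi,3\pi/2)$. So there are $V_i\in C_c^\infty(\pi,3\pi/2)$ with $\int V_i\phi_j^2=\delta_{ij}\|\phi_j\|^2$ for $i,j\le3$. For $\varepsilon>0$ let $a_\varepsilon$ be smooth, with values in $[1,4]$, and equal to $a_0$ outside $[\pi/2,\pi/2+\varepsilon]$. For $p\in\R^3$ and $\varepsilon\ge0$, let $g_\varepsilon(p):=(\lambda_j-j^2)_{j\le3}$, computed for $a=a_\varepsilon$ and $\alpha=-\sum_ip_iV_i$.

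First order perturbation theory gives $g_0(p)=p+O(|p|^2)$. The Green function of $\frac d{dx}a_\varepsilon\frac d{dx}$ is explicit in terms of $\int_0^x1/a_\varepsilon$, and it converges uniformly as $\varepsilon\to0$. Hence the resolvents converge in norm and $g_\varepsilon\to g_0$, uniformly for $|p|\le1$. Thus $p\mapsto p-g_\varepsilon(p)$ maps any given small closed ball about $0$ continuously into itself once $\varepsilon$ is small. By Brouwer's theorem $g_\varepsilon$ has a zero in that ball. Along a sequence of such $(\varepsilon,p)\to0$, the first three normalized eigenfunctions converge in $H$ up to sign, and on $D$ they are multiples of $\sin jx$.

We may therefore fix smooth $a$ and $\alpha$ such that $\lambda_j=j^2$ for $j\le3$, and such that the eigenfunctions normalized by $\phi_j=\sin jx$ on $D$ satisfy $\|\phi_1\|\ne\|\phi_2\|$. All eigenvalues are simple, and they grow like $j^2$ by the min-max principle. So \eqref{remez} applies.

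\emph{Step 2: no profile cancels the first three modes.} Let $\chi\in L^\infty(D)$ and $M:=1+\chi$. The identity $\sin^22x-\sin x\sin3x-\sin^2x=0$ gives
\[
\langle M\phi_2,\phi_2\rangle-\langle M\phi_1,\phi_3\rangle-\langle M\phi_1,\phi_1\rangle=\|\phi_2\|^2-\|\phi_1\|^2\ne0.
\]
Hence $|\langle Me_i,e_j\rangle|\ge c_0$ for some $i,j\le3$, possibly equal, where $c_0>0$ does not depend on $\chi$. Let $\Pi$ be the orthogonal projection onto the span of $e_i$ and $e_j$.

Given $v\in H$, we may assume by the symmetry of $M$ that $|\langle v,e_i\rangle|\ge\|\Pi v\|/\sqrt2$. We have
\[
\langle Me^{sA}v,e_j\rangle=\sum_lb_le^{-\lambda_ls},\qquad b_l:=\langle v,e_l\rangle\langle e_l,Me_j\rangle,
\]
with $\sum_l|b_l|<\infty$ and $|b_i|\ge c_0\|\Pi v\|/\sqrt2$. By \eqref{remez} there is $c_1\in(0,1)$, independent of $\chi$ and $v$, such that
\begin{equation}\label{good}
\big|\{s\in[0,1]:\|\Pi Me^{sA}v\|\ge c_1\|\Pi v\|\}\big|\ge\tfrac12.
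\end{equation}

\emph{Step 3: the noise.} Let $\nu$ be the uniform probability on $\Y=[-1,1]$, and let $\gamma(y):=1+wy$ with $0<w<c_1$. Then $\Psi(-1)=\ln w-1$, so
\begin{equation}\label{cap}
-\lambda_1-\cC\le\ln w-2.
\end{equation}
Start from $u^0=e_i$, and put
\[
x_k:=\|\Pi X(T_k)\|,\qquad P_k:=\Pi MX(T_k^-),\qquad Q_k:=w\big(P_k-\Pi X(T_k^-)\big).
\]
Then $\Pi X(T_k)=P_k+y_kQ_k$, and
\[
m_k:=\|P_k\|+\|Q_k\|\ge\max\big\{\|P_k\|,\ we^{-9\tau_k}x_{k-1}\big\}.
\]
With $\theta_k:=\|P_k\|/m_k$, the triangle inequality gives $x_k\ge m_ke^{-\zeta_k}$, where
\[
\zeta_k:=-\ln\big|\theta_k-(1-\theta_k)|y_k|\big|.
\]
By induction $m_k,x_k>0$ a.s. Let $I_k$ be the indicator of $\{\|P_k\|\ge c_1x_{k-1}\}$. Then
\[
\ln\frac{x_k}{x_{k-1}}\ge\ln w-9\tau_k+I_k\ln\frac{c_1}w-\zeta_k.
\]
By \eqref{good}, $\E[I_k\,|\,\mathcal F_{T_{k-1}}]\ge1/(2e)$. Also $\E[\zeta_k^2\,|\,\mathcal F_{T_{k-1}}]\le C_4^2$ for an absolute constant $C_4$, since
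\[
\sup_{0\le\theta\le1}\int_0^1\ln^2|\theta-(1-\theta)y|\,dy<\infty.
\]
The law of large numbers for martingales, together with $T_k/k\to1$, yields
\[
\Lambda(\gamma\chi)\ge\ln w-9+\frac1{2e}\ln\frac{c_1}w-C_4.
\]
For $w$ small enough, independently of $\chi$, this is at least $\ln w$. Adding the constant $1-\ln w$ to $\alpha$ raises both $\Lambda(\gamma\chi)$ and $-\lambda_1$ by that constant. In view of \eqref{cap}, the theorem follows.
\end{proof}

\end{document}
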